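# BOUNDEDNESS THEOREMS FOR THE RELAXATION METHOD IN SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite system of linear inequalities, consistent or not, the relaxation method with bounded steps has bounded iterates. We determine when this remains true in a symmetric space of nonpositive curvature, such as the space of ellipsoids, where half-spaces become horoballs. The iterates are bounded for all right-hand sides if and only if Stiemke's theorem of the alternative holds for every subsystem. Otherwise their worst-case growth over $t$ steps has order exactly $\log t$. The criterion is met by generic systems in every such space, and by all systems precisely when the space is flat or has rank one.

**AMS subject classifications.** Primary 90C25, 53C35. Secondary 15A39, 65K05.

**Key words.** Relaxation method, perceptron boundedness, Busemann function, space dilation, theorem of the alternative.

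**1. Introduction.** To solve a system of linear inequalities, the relaxation method [1, 18] repeatedly picks a violated inequality and moves along its normal. On an inconsistent system this never ends. Block and Levin [5] proved that the iterates nevertheless stay bounded when there are finitely many normals and the step length is fixed. Amaldi and Hauser [3] extended this to arbitrary step lengths in an interval $[0,U]$, and obtained an explicit bound from a gauge adapted to the normals.

As recalled in [3], the method becomes much more powerful when the space is rescaled as it runs. Shor's space dilation [20] and the ellipsoid method maintain a positive definite matrix $x$ and replace it by a multiple of

$$x-(1-\theta)\frac{xvv^{\mathrm T}x}{v^{\mathrm T}xv},\qquad 0<\theta\le 1. \tag{1.1}$$

This update is itself a relaxation step. In the natural metric on positive definite matrices, it follows the geodesic normal to the level sets of $\log v^{\mathrm T}xv$, and this function is a Busemann function, the curved counterpart of a linear form. We ask whether the boundedness theorem holds for steps of this kind.

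The setting is as follows. Let $X$ be a simply connected Riemannian symmetric space of nonpositive curvature, with base point $o$ and boundary at infinity $\partial X$. Examples are Euclidean and hyperbolic spaces, the space $\mathcal P_N$ of positive definite $N\times N$ matrices, and their products. If $\gamma$ is the unit speed ray from $o$ to $\xi\in\partial X$, the Busemann function of $\xi$ is

$$\beta_\xi(x)=\lim_{t\to\infty}\big(d(x,\gamma(t))-t\big).$$

Fix $\xi_1,\dots,\xi_m\in\partial X$, put $f_j=\beta_{\xi_j}$, and consider the system

$$f_j(x)<b_j\qquad(j=1,\dots,m). \tag{1.2}$$

A *run* is a sequence $(x_i)$ such that

$$x_{i+1}=\exp_{x_i}\big(-\eta_i\nabla f_{j_i}(x_i)\big),\qquad f_{j_i}(x_i)\ge b_{j_i},\qquad 0\le\eta_i\le U. \tag{1.3}$$

Thus $x_i$ moves a distance $\eta_i$ towards $\xi_{j_i}$. The choice of the violated inequality and of the step length is arbitrary. In Euclidean space $f_j(x)=-a_j\cdot x$ with $\|a_j\|=1$, and (1.3) is the method studied in [3].

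Convexity alone gives $d(o,x_t)=O(\sqrt t)$. The true behaviour depends on two properties that a nonempty set $S\subseteq\{1,\dots,m\}$ may have.

* **(I)** There is a ray along which every $f_j$, $j\in S$, is nonincreasing and at least one of them decreases at a linear rate.
* **(II)** There are $x^*\in X$ and $\lambda_j>0$ such that $\sum_{j\in S}\lambda_j\nabla f_j(x^*)=0$.

They exclude each other, because under (II) the convex function $\sum\lambda_jf_j$ is bounded below. We say that $S$ *satisfies the alternative* if it has one of them. In Euclidean space every $S$ does, by Stiemke's theorem [21].

Our main result, Theorem 6.1, says that all runs are bounded, for all right-hand sides, if and only if every nonempty $S$ satisfies the alternative. When this fails, some run escapes at a logarithmic rate. Theorem 4.2 shows, with explicit constants, that no run is ever faster. In Section 7 we deduce that generic systems are bounded, that all systems are bounded exactly when $X$ is flat or has rank one, and that the update (1.1), normalised to preserve volume, always obeys the boundedness theorem.

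The earlier boundedness theorems that we know of concern linear spaces. Besides [3, 5], they include results on projections onto affine subspaces [2, 17] and their extensions to Hilbert space [4, 19], the bound of Czerwiński et al. [10] for greedy vector balancing, and the theorem of Harks [12] for greedy rules with nonsymmetric scores. In curved spaces, steps along rays and Busemann functions are used for convex minimisation in [9, 16]. Weighted sums of Busemann functions were studied by Kapovich, Leeb and Millson [14], in whose terminology (II) says that $S$ is nice semistable for some choice of weights.

Several ideas in the proofs have earlier sources. The logarithmic bound uses the gauge of Amaldi and Hauser. We apply it to a finite set of weights of the kind that governs noncommutative optimisation [8]. Lemma 5.3 is modelled on an inequality of Kirchheim, Kopecká and Müller [15] for projections onto linear subspaces. Its proof uses the familiar division of a sequence into blocks in which every constraint occurs.

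We write $\log_x$ for the inverse of $\exp_x$, and $E_p=\frac12d(p,\cdot)^2$. Rays and paths have unit speed. The metric on $\mathcal P_N$ is $\langle u,v\rangle_x=\operatorname{tr}(x^{-1}ux^{-1}v)$. Unless stated otherwise, $C$ denotes a constant that depends only on $X,o,\xi_1,\dots,\xi_m$ and may change from line to line.

**2. The Geometric Obstruction.** What can go wrong is already visible in $\mathcal P_2$. Let $w_\pm=(1,\pm1)^{\mathrm T}$ and consider

$$\log x_{11}<0,\qquad \log w_+^{\mathrm T}x^{-1}w_+<0,\qquad \log w_-^{\mathrm T}x^{-1}w_-<0. \tag{2.1}$$

Up to additive constants, these three functions are Busemann functions, by formula (3.3) below and because inversion is an isometry. Write

$$x=u\begin{pmatrix}1&z\\ z&z^2\end{pmatrix}+\begin{pmatrix}0&0\\0&\tau\end{pmatrix},\qquad\text{so that}\qquad w_\pm^{\mathrm T}x^{-1}w_\pm=\frac1u+\frac{(z\mp1)^2}{\tau}.$$

A step of length $\eta$ for the first inequality replaces $u$ by $e^{-\eta}u$. A step for one of the others adds $(e^\eta-1)w_\pm w_\pm^{\mathrm T}/(w_\pm^{\mathrm T}x^{-1}w_\pm)$ to $x$.

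Start from $(u,z,\tau)=(1,-\frac13,\tau)$ with $\tau\ge1$. The second inequality is violated. Adding $w_+w_+^{\mathrm T}$ is a step of length $\log(2+\frac{16}{9\tau})$ and leads to $(2,\frac13,\tau+\frac89)$. Now the first inequality is violated, and a step of length $\log2$ leads to $(1,\frac13,\tau+\frac89)$. We continue with $w_-$ in place of $w_+$, and so on. All step lengths lie in $[\log2,\log4]$, but $\tau$ grows linearly. Hence $d(o,x_t)$ grows like $\log t$.

The system (2.1) does not satisfy the alternative. Since $x_{11}\cdot w_\pm^{\mathrm T}x^{-1}w_\pm\ge1$, it fails (I). It also fails (II), which would equate a matrix of rank one with a positive combination of $w_+w_+^{\mathrm T}$ and $w_-w_-^{\mathrm T}$. The method can therefore use all three inequalities forever, although their normals never cancel exactly. The remainder pushes the iterates outwards at a speed that is exponentially small in their distance from $o$. We will see that this is the only way in which boundedness can fail.

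**3. Busemann Functions and Their Weights.** We first collect standard facts, for which see [7, 11, 14].

Busemann functions are convex and have unit gradient and bounded Hessian. The distance between two rays with the same endpoint is nonincreasing. The map $\log_x$ is 1-Lipschitz, and $\nabla E_p(x)=-\log_xp$. If $\gamma$ is any ray to $\zeta$, then $\beta_\xi(\gamma(t))/t$ tends to the *slope* $\sigma(\xi,\zeta)=-\cos\angle(\xi,\zeta)$, where $\angle$ is the Tits angle. The slope is symmetric in its arguments, and by convexity

$$\tfrac{d}{dt}\beta_\xi(\gamma(t))\le\sigma(\xi,\zeta). \tag{3.1}$$

Let $\mathfrak a\subseteq T_oX$ be tangent to a maximal flat. Its dimension $n$ is the *rank* of $X$. Let $K$ be the stabiliser of $o$ in the group generated by transvections, and let $W$ be the Weyl group, a finite orthogonal group acting on $\mathfrak a$. Every point of $X$ has the form $k\exp_oz$ with $k\in K$ and $z\in\mathfrak a$. Here $z$ is unique up to $W$, and its orbit is a 1-Lipschitz function of the point. The $K$-orbits meet the flats $k\exp_o\mathfrak a$ orthogonally, and have complementary dimension when $z$ lies on no root hyperplane.

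Finally, $X$ is a product of lines and irreducible spaces of noncompact type. After rescaling its metric, each factor is a closed, semialgebraic, totally geodesic submanifold of some $\mathcal P_N$, with $o$ at the identity and $K$ acting by orthogonal conjugation. For a line take $\mathcal P_1$, and for the other factors take the adjoint representation.

LEMMA 3.1. *Each $f_j$ is real analytic. Moreover, for each $j$ there are numbers $c_l>0$ and finite sets $\Omega_l\subset\mathfrak a$ $(l=1,\dots,r)$ such that for every $k\in K$,*

$$f_j(k\exp_oz)=\sum_{l=1}^rc_l\log\sum_{\omega\in\Omega_l}p_l(\omega)e^{\omega\cdot z}\qquad(z\in\mathfrak a), \tag{3.2}$$

*where $p_l$ is a probability vector on $\Omega_l$ that depends on $k$ but not on $z$.*

*Proof.* A Busemann function of a product is a nonnegative combination of Busemann functions of the factors. Each of these is a positive multiple of the restriction of a Busemann function of $\mathcal P_N$. It therefore suffices to treat such a restriction.

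Let $H$ be a symmetric matrix with $\operatorname{tr}H^2=1$ and eigenvalues $h_1\le\dots\le h_N$. Let the columns of $V_l$ be the first $l$ vectors of a corresponding orthonormal eigenbasis. The ray $e^{tH}$ has the Busemann function

$$\sum_{l<N}(h_{l+1}-h_l)\log\det(V_l^{\mathrm T}xV_l)-h_N\log\det x, \tag{3.3}$$

see [7, Chapter II.10]. This function is analytic.

The point $k\exp_oz$ is represented by a matrix $x=O\operatorname{diag}(e^{\omega_1\cdot z},\dots,e^{\omega_N\cdot z})O^{\mathrm T}$, where the $\omega_i\in\mathfrak a$ are fixed and the orthogonal matrix $O$ depends only on $k$. By the Cauchy–Binet formula,

$$\det(V_l^{\mathrm T}xV_l)=\sum_{\#I=l}\det\big((O^{\mathrm T}V_l)_I\big)^2\exp\Big(\sum_{i\in I}\omega_i\cdot z\Big),$$

and the coefficients add up to 1. The last term of (3.3) is linear in $z$ and corresponds to a set $\Omega_l$ with one element. □

DEFINITION 3.2. *A weight of $f_j$ is a vector $\sum_lc_l\omega_l$ with $\omega_l\in\Omega_l$. We write $A$ for the finite set of all $W$-images of weights of $f_1,\dots,f_m$, and $c$ for the largest of their coefficients $c_l$.*

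The next two lemmas describe what the failure of (I) and of (II) entails.

LEMMA 3.3. *If $S$ fails* (I) *and $B\ge0$, then each $f_j$, $j\in S$, is bounded below on $\{x: f_i(x)\le B\ \ \forall i\in S\}$.*

*Proof.* Suppose not. Then for some $j\in S$ and every large $M$, this set contains a point with $f_j\le-M$. Choose a flat $k\exp_o\mathfrak a$ through that point. Let $g_i$ be obtained from the expression (3.2) for $f_i$ by replacing each inner sum by its largest term. On the flat we have $f_i-C\le g_i\le f_i$, and $g_i$ is a maximum of affine functions with gradients in $A$.

The conditions $g_i\le B$ $(i\in S)$ and $g_j\le-M$ thus form a consistent linear system with normals in $A$. The origin violates each of its inequalities by at most $M$. By Hoffman's error bound [13], the system has a solution of norm at most $hM$, where $h$ depends only on $A$. This gives a point $y_M\in X$ with

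$$M-C\le d(o,y_M)\le hM,\qquad f_i(y_M)\le B+C\ \ (i\in S),\qquad f_j(y_M)\le-M+C.$$

As $M\to\infty$, a subsequence of the segments from $o$ to $y_M$ converges to a ray $\gamma$. Convexity gives $f_i(\gamma(t))\le0$ for $i\in S$ and $f_j(\gamma(t))\le-t/h$. Hence (I) holds, a contradiction. □

LEMMA 3.4. *If $S$ fails* (II) *and $J\subset(0,\infty)$ is a compact interval, then there is a constant $C_J$ such that*

$$\Big\|\sum_{j\in S}\lambda_j\nabla f_j(x)\Big\|\ge e^{-C_J(1+d(o,x))}\qquad\forall x\in X,\ \lambda\in J^S.$$

*Proof.* Represent a point of $X$ by its matrices in the factors, together with their inverses. This identifies $X\times J^S$ with a closed semialgebraic set. By (3.3), the left-hand side is a continuous semialgebraic function on this set, and by assumption it has no zero.

A continuous semialgebraic function on a closed semialgebraic set is bounded by a polynomial in the norm [6, Proposition 2.6.2]. Apply this to the reciprocal of the left-hand side, and note that all matrix entries are at most $e^{Cd(o,x)}$ in absolute value. □

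**4. A Gauge that Limits the Growth.** Formula (3.2) exhibits a curved step as a mixture of Euclidean steps, of which only an exponentially small part points in a harmful direction. To exploit this we need the following result. For a finite set $\hat A$ of unit vectors, let $\kappa(\hat A)^{-1}$ be the smallest volume of a parallelepiped spanned by a linearly independent subset, measured in its own dimension.

LEMMA 4.1 (Amaldi and Hauser [3, Lemmas 4.3 and 5.4]). *Let $\hat A\subset\mathbb R^n$ be a finite set of unit vectors and $\delta=2^{-(3n+2)/2}\kappa(\hat A)^{-1}$. There is a closed convex set $Q=-Q$, lying between the balls of radii $\frac12$ and $1$ about the origin, such that*

$$z\in Q,\ a\in\hat A,\ |\eta|\le\delta\quad\Rightarrow\quad z-(a\cdot z)a+\eta a\in Q. \tag{4.1}$$

We apply this to the set $\hat A$ of normalised nonzero elements of $A$. Let $\alpha_-$ and $\alpha_+$ be the smallest and largest norms of these elements before normalisation.

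THEOREM 4.2. *Let $s=1+U+\max_j|b_j|$. Every run satisfies*

$$d(o,x_t)\le\max\left(2d(o,x_0),\ \frac{2^{(3n+2)/2}\kappa(\hat A)}{\alpha_-}\big(s+c\log(1+Ut)\big)\right)+2\alpha_+ .$$

*Proof.* Since $\hat A$ is $W$-invariant, we may replace $Q$ by the intersection of its $W$-images. Let $\varphi$ be the gauge of $Q$ and put $\Phi(k\exp_oz)=\varphi(z)$. Then $\Phi$ is well defined and 2-Lipschitz, and $d(o,\cdot)\le\Phi\le2d(o,\cdot)$.

Suppose that $\varphi$ is differentiable at $z\neq0$, with gradient $g$. Then $g\cdot z=\varphi(z)$, and $g\cdot y\le1$ for $y\in Q$. Applying (4.1) to $z/\varphi(z)$ gives

$$\delta\varphi(z)\,|g\cdot a|\le(a\cdot z)(g\cdot a)\qquad(a\in\hat A).$$

Consequently,

$$a\in A,\ g\cdot a<0\quad\Rightarrow\quad a\cdot z\le-\delta\alpha_-\varphi(z). \tag{4.2}$$

Fix $t$ and $j$, and set $\Lambda=(s+c\log(1+Ut))/(\delta\alpha_-)$. Let $x=k\exp_oz$ lie in the open set $Y_j=\{\Phi>\Lambda,\ f_j>-s\}$. For almost every such $x$, the vector $z$ lies on no root hyperplane and $\varphi$ is differentiable there. In that case $\nabla\Phi(x)$ is tangent to the flat and corresponds to $g$.

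Let $Z_l$ be the inner sums in (3.2). Choose independent random vectors $\omega_l\in\Omega_l$ with probabilities $p_l(\omega)e^{\omega\cdot z}/Z_l$, and put $a=\sum_lc_l\omega_l\in A$. The gradient of $f_j$ within the flat is the expectation $\mathbb E\,a$. Since $c_l\le c$, Jensen's inequality gives

$$\mathbb E\,e^{(f_j(x)-a\cdot z)/c}=\prod_l\mathbb E\big[(Z_le^{-\omega_l\cdot z})^{c_l/c}\big]\le1 .$$

By (4.2), $g\cdot a<0$ implies $f_j(x)-a\cdot z\ge c\log(1+Ut)$. By Markov's inequality, this has probability at most $1/(1+Ut)$. As $\|g\|\le2$, we obtain

$$\langle\nabla\Phi,-\nabla f_j\rangle=-\mathbb E\,(g\cdot a)\le\frac{2\alpha_+}{1+Ut}\qquad\text{almost everywhere on }Y_j.$$

The flow of $-\nabla f_j$ is smooth. By Fubini's theorem, the inequality can be integrated along almost every flow segment in $Y_j$, and by continuity of $\Phi$ the integrated inequality holds along every such segment.

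Join $x_0,\dots,x_t$ by their geodesic steps. The resulting path has length at most $Ut$, and $f_j\ge b_j-U>-s$ on each step towards $\xi_j$. After the last time at which $\Phi\le\Lambda$, or from the start if there is no such time, $\Phi$ therefore increases by at most $2\alpha_+$. Thus $\Phi(x_t)\le\max(\Phi(x_0),\Lambda)+2\alpha_+$. □

**5. Perturbed Paths and Their Gain.** To remove the logarithm we argue by induction over subsystems. The induction requires a class of paths that tolerates a small amount of arbitrary motion.

DEFINITION 5.1. *Let $S\subseteq\{1,\dots,m\}$ and $s\ge1$. An $(S,s)$-path consists of finitely many geodesic segments, each declared to be either a move or free. A move is labelled by some $j\in S$, is directed towards $\xi_j$, and satisfies $f_j\ge-s$ throughout. We call it a $j$-move. The free segments are arbitrary, but have total length at most $s$.*

*The radius $D$ of the path is the largest distance of its points from its initial point. Its gain $G_p$ is the sum of the increments of $E_p$ over the moves. A point $p$ is an $(S,s)$-centre if $f_j(p)\le s$ for all $j\in S$.*

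Every piece of an $(S,s)$-path is again one, and paths and centres remain so when $s$ is increased. Along a $j$-move, convexity gives

$$\tfrac{d}{dt}E_p(x)=\langle\log_xp,\nabla f_j(x)\rangle\le f_j(p)-f_j(x). \tag{5.1}$$

Under (II), there is a set that plays the role of the orthogonal complement of the normals.

LEMMA 5.2. *If $S$ has property* (II), *there is a nonempty closed convex set $\mathcal N\subseteq X$ whose distance function $\nu=\operatorname{dist}(\cdot,\mathcal N)$ has the following properties.*

*i) $\nu(x)\le C\big(1+\max_{j\in S}f_j(x)_+\big)$ for all $x\in X$.*

*ii) If an $(S,s)$-path leads from $x$ to $x'$, then $d(x,x')\le2\nu(x)+2\nu(x')+s$.*

*iii) If an $(S,s)$-path starts at $x$, then $G_p\le(\nu(p)+\nu(x)+D)(D+s)$ for every $p\in X$.*

*Proof.* Put $g=\max_{j\in S}(f_j-f_j(x^*))$ and $\mathcal N=\{g\le0\}$. Since $x^*$ minimises $\sum\lambda_jf_j$ and all $\lambda_j$ are positive, every $f_j$ with $j\in S$ is constant on $\mathcal N$. By analyticity, $\mathcal N$ contains the complete geodesic through any two of its points. If $\zeta$ is an endpoint of such a geodesic, then $\sigma(\xi_j,\zeta)=0$ for $j\in S$. By (3.1) and the symmetry of $\sigma$,

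$$\beta_\zeta\ \text{ is nonincreasing along every move.} \tag{5.2}$$

i) Let $\gamma$ be a geodesic in $\mathcal N$ through $x^*$, and let $j\in S$. The Hessian of $f_j$ is positive semidefinite and vanishes on $(\gamma',\gamma')$, so it annihilates $\gamma'$. Hence $\nabla f_j$ is parallel along $\gamma$. The transvections along $\gamma$ induce parallel transport, so they fix $\xi_j$. They preserve $f_j$ because it is constant on $\gamma$. Thus the isometries preserving $g$ act transitively on $\mathcal N$, and we may assume that the point of $\mathcal N$ nearest to $x$ is $x^*$.

On the compact set $\{y:d(y,x^*)=\nu(y)=1\}$ we have $g\ge\epsilon$ for some $\epsilon>0$. If $\nu(x)\ge1$, the segment from $x^*$ to $x$ meets this set, and convexity gives $g(x)\ge\epsilon\nu(x)$. This proves i).

ii) Let $y,y'\in\mathcal N$ be nearest to $x,x'$. If $y\neq y'$, let $\zeta$ be the endpoint of the ray from $y'$ through $y$. By (5.2), $\beta_\zeta(x')\le\beta_\zeta(x)+s$, and so

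$$d(y,y')=\beta_\zeta(y')-\beta_\zeta(y)\le\nu(x)+\nu(x')+s.$$

The triangle inequality now gives ii).

iii) Let $y,q\in\mathcal N$ be nearest to $x,p$, and let $R=d(y,q)$. Let $\zeta$ be the endpoint of the ray from $y$ through $q$ and put $h=R\beta_\zeta$. For $u\in X$, let $q_u$ be the point at distance $R$ from $u$ on the ray to $\zeta$. If $R=0$, take $h=0$ and $q_u=u$.

We have $\nabla h(u)=-\log_uq_u$. Also $q_y=q$, so $d(q_u,q)\le d(u,y)$. On the ball of radius $D$ about $x$ it follows that

$$\|\nabla(E_p-h)(u)\|=\|\log_uq_u-\log_up\|\le d(q_u,p)\le\nu(p)+\nu(x)+D .$$

By (5.2), $G_p$ is at most the sum of the increments of $E_p-h$ over the moves. This sum is the increment between the two ends of the path minus the increments over the free segments. The ends are at most $D$ apart, and the free segments have total length at most $s$. This proves iii). □

LEMMA 5.3. *Suppose that every nonempty subset of $S$ satisfies the alternative. Then there is a constant $C_S>0$ such that for all $s\ge1$, every $(S,s)$-path and every $(S,s)$-centre $p$ satisfy*

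$$G_p\le C_Ss^2-D^2/C_S. \tag{5.3}$$

*Proof.* We use induction on $\#S$. If $S=\emptyset$, then $G_p=0$ and $D\le s$. Now let $S\ne\emptyset$, and suppose that (5.3) holds with a constant $C_0\geq1$ for all proper subsets. Put $V(x)=\max_{j\in S}|f_j(x)|$. Throughout the proof, $x$ denotes the initial point of the path under consideration.

*Step 1: short paths and epochs.* Call an $(S,s)$-path *short* if, for some $j\in S$, its $j$-moves have total length at most $s$. Call it an *epoch* if it is short and, for every $j\in S$, its $j$-moves have total length at least $s$. We claim that there is a constant $C_1\ge2$ with

$$G_p\le C_1s^2-D^2/C_0\qquad\text{for short paths,} \tag{5.4}$$

$$G_p\le C_1s^2-sV(x)\qquad\text{for epochs.} \tag{5.5}$$

Given a short path, declare free the first $s$ units of $j$-moves for each $j$, or all of them if there are fewer. The result is an $(S',(m+1)s)$-path for a proper subset $S'$, so its gain is at most $C_0(m+1)^2s^2-D^2/C_0$. By (5.1), the newly freed pieces contributed at most $2s^2$ to $G_p$ for each $j$. This proves (5.4).

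For an epoch, choose $i\in S$ with $|f_i(x)|=V(x)$. If $f_i(x)=V(x)$, then (5.1) bounds the contribution of the freed $i$-moves by $s(s+D-V(x))$. If $f_i(x)=-V(x)$, then $s+D-V(x)\ge0$, because an $i$-move takes place. In both cases

$$G_p\le\big(C_0(m+1)^2+2m\big)s^2-D^2/C_0+s\big(s+D-V(x)\big).$$

Since $sD-D^2/C_0\le C_0s^2/4$, this proves (5.5).

Every path is a concatenation of finitely many epochs followed by one short path. By (5.4) and (5.5),

$$G_p\le2C_1s^2\qquad\text{if }V>C_1s\text{ at all interior times of the path.} \tag{5.6}$$

Indeed, every epoch after the first then has negative gain.

*Step 2: paths that start where $V$ is small.* Put $s_1=C_1s$. We claim that

$$V(x)\le s_1\quad\Rightarrow\quad D\le Cs\ \text{ and }\ G_p\le Cs^2. \tag{5.7}$$

Suppose first that $S$ has property (II). Let $x'$ be a point of the path at distance $D$ from $x$, and let $x''$ be the last point up to $x'$ at which $V\le C_1s_1$. Parts i) and ii) of Lemma 5.2 give $d(x,x'')\le Cs$. Since $x$ is an $(S,s_1)$-centre, we can apply (5.6), with $s_1$ in place of $s$, to the piece from $x''$ to $x'$. Free segments change $E_x$ by at most $sD$ in total, so

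$$\tfrac12D^2\le\tfrac12d(x,x'')^2+2C_1s_1^2+sD .$$

Thus $D\le Cs$. Parts i) and iii) of Lemma 5.2 now give $G_p\le Cs^2$.

Suppose next that $S$ has property (I). Then there are $\zeta\in\partial X$ and $i\in S$ such that $\sigma(\xi_j,\zeta)\le0$ for all $j\in S$ and $\sigma(\xi_i,\zeta)=-\mu<0$. Let $L$ be the total length of the $i$-moves. Cut the path into at most $L/s+1$ pieces, each containing at most $s$ units of $i$-moves. When these are declared free, each piece is an $(S\setminus\{i\},s_1)$-path. By induction and (5.1), every $(S,s_1)$-centre $q$ satisfies

$$G_q\le C_0s_1^2(L/s+1)+L(f_i(q)+s). \tag{5.8}$$

Let $M=(C_0C_1^2+C_1+2)/\mu$, and let $q$ lie at distance $Ms$ from $x$ on the ray to $\zeta$. By (3.1), $q$ is an $(S,s_1)$-centre and $f_i(q)\le s_1-\mu Ms$. Then (5.8) becomes $G_q\le C_0s_1^2-sL$.

The same estimate holds for every initial piece of the path. If such a piece ends at $x'$ and contains $L'$ units of $i$-moves, adding the effect of the free segments gives

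$$\tfrac12d(q,x')^2+sL'\le\tfrac12M^2s^2+C_0s_1^2+s(Ms+D).$$

Choosing $x'$ with $d(x,x')=D$ shows that $D\le Cs$. Choosing the whole path then shows that $L\le Cs$. Finally, (5.8) with $p$ in place of $q$ gives $G_p\le Cs^2$. This proves (5.7).

*Step 3: arbitrary paths.* There is a constant $C_2$ such that every $(S,s)$-path satisfies

$$G_p\le C_2s^2,\qquad D\le C_2(s+V(x)). \tag{5.9}$$

For the first inequality, cut the path at the first and last times at which $V\le C_1s$. Apply (5.7) to the middle piece and (5.6) to the other two. If there are no such times, (5.6) applies to the whole path. For the second inequality, apply (5.7) with $s+V(x)$ in place of $s$.

*Step 4: the term $-D^2$.* Fix $\epsilon>0$ such that $C_1\epsilon^2\le1/(2C_0)$ and $(C_1+1)\epsilon\le1/(2C_2)$. If $\epsilon D\le s$, then (5.9) gives $G_p\le(C_2+1)s^2-\epsilon^2D^2$.

Otherwise, regard the path as an $(S,\epsilon D)$-path. If it is short in this sense, (5.4) gives $G_p\le-D^2/(2C_0)$. If not, it begins with an epoch for the parameter $\epsilon D$. By (5.9), $V(x)\ge D/C_2-\epsilon D$, so by (5.5) the gain of this epoch is at most

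$$C_1\epsilon^2D^2-\epsilon D\,(D/C_2-\epsilon D)\le-\frac{\epsilon D^2}{2C_2}.$$

The rest of the path is an $(S,s)$-path and has gain at most $C_2s^2$. In every case (5.3) follows. □

**6. Relaxation Boundedness in Symmetric Spaces.** We can now describe the behaviour of the method for every finite system.

THEOREM 6.1. *Let $X$ be a simply connected symmetric space of nonpositive curvature and let $\xi_1,\dots,\xi_m\in\partial X$.*

*i) If every nonempty $S\subseteq\{1,\dots,m\}$ satisfies the alternative, then there is a constant $C$, independent of $b$, $U$ and $x_0$, such that every run satisfies*

$$d(o,x_t)^2\le d(o,x_0)^2+C\big(1+U+\max_j|b_j|\big)^2\qquad\forall t.$$

*ii) If some nonempty $S$ does not satisfy the alternative, then there is a right-hand side $b$ such that for every $U>0$ some infinite run starting at $o$ satisfies*

$$\max_{i\le t}d(o,x_i)=\Theta(\log t)\qquad(t\to\infty).$$

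*Moreover, every run satisfies $d(o,x_t)=O(\log t)$, whatever $b$, $U$ and $x_0$ may be.*

*Proof.* i) Let $s=1+U+\max_j|b_j|$. The steps from $x_0$ to $x_t$ form a $(\{1,\dots,m\},s)$-path without free segments, and $o$ is a centre. The gain of this path is $E_o(x_t)-E_o(x_0)$, so Lemma 5.3 gives the claim.

ii) The upper bounds follow from Theorem 4.2. For the lower bound, let $S$ fail both (I) and (II), and put

$$F=\sum_{j\in S}e^{f_j},\qquad Y=\{F\le m\}.$$

Then $o\in Y$, and $f_j\le\log m$ on $Y$ for $j\in S$. By Lemma 3.3 there is $B>0$ such that $f_j\ge-B$ on $Y$ for $j\in S$. Take all $b_j=-B$. Every inequality indexed by $S$ is then violated throughout $Y$.

We construct a run along which $F$ decreases. The $f_j$ have unit gradients and bounded Hessians, so we can choose $\Gamma\ge\max(m,m/U)$ that bounds the Hessian of $F$ within distance 1 of $Y$. At a point $x_i\in Y$ we have

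$$\|\nabla F\|^2=\sum_{j\in S}e^{f_j}\langle\nabla F,\nabla f_j\rangle .$$

Hence there is $j_i\in S$ for which $\rho_i=\langle\nabla F,\nabla f_{j_i}\rangle$ satisfies $\|\nabla F(x_i)\|^2/m\le\rho_i\le m$. Take the step (1.3) with $\eta_i=\rho_i/\Gamma\le\min(1,U)$. It decreases $F$ by at least $\rho_i^2/(2\Gamma)$. In particular $x_{i+1}\in Y$, so the construction continues indefinitely. Since $F>0$, we get $\sum_i\rho_i^2\le2\Gamma m$.

Let $R_t=\max_{i\le t}d(o,x_i)$. Lemma 3.4 with $J=[e^{-B},m]$ gives $\|\nabla F(x_i)\|\ge e^{-C_J(1+R_t)}$ for $i\le t$. Therefore

$$t\,e^{-4C_J(1+R_t)}\le2\Gamma m^3,$$

which shows that $R_t\ge(\log t)/(4C_J)-O(1)$. □

Unlike the constants in Theorem 4.2, those in part i) and in the lower bound are not explicit. They come from compactness in Lemma 5.2 and from semialgebraic growth in Lemma 3.4.

**7. Generic Systems, Low Rank and Space Dilation.** Although the alternative can fail, failure requires a coincidence. Write $\xi_j$ as the endpoint of a ray $k_j\exp_o(tv_j)$, with $k_j\in K$ and a unit vector $v_j\in\mathfrak a$. This vector, determined up to $W$, is the *type* of $\xi_j$.

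Call the types *nonresonant* if the following holds for every nonzero subspace $\mathfrak b\subseteq\mathfrak a$ that is an intersection of root hyperplanes, including $\mathfrak a$ itself. For any set of at most $\dim\mathfrak b$ distinct indices $j$ and any $w_j\in W$, the orthogonal projections of the vectors $w_jv_j$ onto $\mathfrak b$ are linearly independent. These are finitely many algebraic conditions, each of which can be met, so they exclude only a closed null set of tuples $(v_1,\dots,v_m)$.

COROLLARY 7.1. *If the types of $\xi_1,\dots,\xi_m$ are nonresonant, then every run is bounded.*

*Proof.* Suppose that $S$ fails (II). Then the convex function $F=\sum_{j\in S}e^{f_j}$ has no minimiser, so $\{F\le m\}$ is unbounded and contains a ray $k\exp_o(tv)$. Along this ray all $f_j$, $j\in S$, have nonpositive slope. If one slope is negative, (I) holds. Assume therefore that all are zero.

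The vector $v$ lies in the relative interior of a face of a Weyl chamber. Let $\mathfrak b$ be the span of this face. Any chamber at infinity and any point of $\partial X$ lie in the boundary of a common maximal flat [11]. Hence there are $w_j\in W$ such that, for all unit vectors $v'$ in the face, $f_j$ has slope $-w_jv_j\cdot v'$ along $k\exp_o(tv')$.

The projections of the $w_jv_j$, $j\in S$, onto $\mathfrak b$ are orthogonal to $v$, so they do not span $\mathfrak b$. By nonresonance, $\#S<\dim\mathfrak b$ and they are linearly independent. Some $v''\in\mathfrak b$ therefore has positive inner product with all of them. For small $\epsilon>0$, the vector $v+\epsilon v''$ lies in the face and gives a ray along which all slopes are negative. Thus (I) holds, and Theorem 6.1 applies. □

COROLLARY 7.2. *All runs of all finite systems in $X$ are bounded if and only if $X$ is flat or has rank one.*

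*Proof.* If $X$ is flat, apply Stiemke's theorem and Theorem 6.1. In rank one, all types are nonresonant.

In the remaining case $X$ has a root, and the kernel of this root in $\mathfrak a$ is nonzero. An $\mathfrak{sl}_2$-subalgebra attached to the root commutes with that kernel. Together with a line in the kernel, it gives a complete totally geodesic product of a hyperbolic plane and a line. Up to a constant rescaling of the metric, this product is $\mathcal P_2$. Its rays are rays of $X$, so Section 2 provides an unbounded run with three inequalities. □

The criterion also settles resonant systems. We end with the one that prompted the question.

COROLLARY 7.3. *Let $\mathcal V\subset\mathbb R^N$ be a finite set of unit vectors, $N\geq2$, and let $\epsilon>0$ and $\theta_*\in(0,1)$. Suppose that $x_0\in\mathcal P_N$ has determinant $1$ and that*

$$x_{i+1}=\theta_i^{-1/N}\left(x_i-(1-\theta_i)\frac{x_iv_iv_i^{\mathrm T}x_i}{v_i^{\mathrm T}x_iv_i}\right),\qquad v_i\in\mathcal V,\quad v_i^{\mathrm T}x_iv_i\ge\epsilon,\quad\theta_*\le\theta_i\le1 .$$

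*Then the matrices $x_i$ and $x_i^{-1}$ are bounded.*

*Proof.* Let $X=\{x\in\mathcal P_N:\det x=1\}$. By (3.3), $\sqrt{N/(N-1)}\,\log v^{\mathrm T}xv$ is a Busemann function on $X$. The gradient of $\log v^{\mathrm T}xv$ in $X$ is

$$\frac{xvv^{\mathrm T}x}{v^{\mathrm T}xv}-\frac xN,$$

and the sequence is a run with step lengths at most $\log(1/\theta_*)$.

Let $\mathcal V'\subseteq\mathcal V$ be nonempty. If $\mathcal V'$ spans a proper subspace, choose a traceless symmetric matrix $H$ that acts as $-1$ on that subspace. The ray in the direction $H$ shows (I). Otherwise $M=\sum_{v\in\mathcal V'}vv^{\mathrm T}$ is positive definite. The sum of the gradients, with multipliers $v^{\mathrm T}xv$, is $xMx-\operatorname{tr}(xM)x/N$. It vanishes when $x$ is the multiple of $M^{-1}$ with determinant 1, which shows (II). Theorem 6.1 completes the proof. □

Thus an ellipsoid keeps bounded eccentricity under bounded dilations along finitely many directions, taken in any order, provided that a direction is used only when the width in that direction is at least a fixed fraction of the volume radius.
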